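# A Short Proof of the Path-Specific Decomposition in Structural Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Path analysis explains the association between a treatment $X$ and an outcome $Y$ by assigning a share of it to each path that connects them. Zhang and Bareinboim (2018) showed that $\mathrm{Cov}(X,Y)$ admits such a decomposition in every semi-Markovian causal model, whatever its functional form. We give a short proof of their theorem, with the same estimands and for all the same orderings of paths. We expand the two variables over paths, as one does in a linear model, and multiply the expansions. Products that involve different exogenous sources vanish, because exchanging one source with its copy reverses their sign. The remaining products are the terms of the theorem.

## 1 INTRODUCTION

A treatment and an outcome may be associated because one affects the other, because they have common causes, or both. The question of how much each route contributes goes back to the method of path coefficients [Wright, 1934].

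For example, suppose that $X$ affects $Y$ directly and that both depend on two confounders $Z_1\leftarrow U_1$ and $Z_2\leftarrow U_2$, where $U_1,U_2$ are independent and uniform on $\{-1,1\}$. If $X\leftarrow\alpha_1Z_1+\alpha_2Z_2$ and $Y\leftarrow\gamma X+\beta_1Z_1+\beta_2Z_2$, then

$$
\mathrm{Cov}(X,Y)=\underbrace{\gamma\,\mathrm{Var}(X)}_{X\to Y}+\underbrace{\alpha_1\beta_1}_{X\leftarrow Z_1\to Y}+\underbrace{\alpha_2\beta_2}_{X\leftarrow Z_2\to Y}. \tag{1}
$$

One obtains Eq. 1 by multiplying the two sums and discarding products of different sources. Now keep the diagram and take instead

$$
X\leftarrow(1+Z_1)Z_2,\qquad Y\leftarrow X+(3+Z_1)Z_2. \tag{2}
$$

The confounders interact, and the equations no longer supply one summand per path.

Nested counterfactuals made it possible to speak of effects along causal paths in non-linear models [Pearl, 2001; Avin *et al.*, 2005]. Zhang and Bareinboim [2018], hereafter ZB, defined a covariance for each unblocked path, causal or spurious, and proved that these add up to $\mathrm{Cov}(X,Y)$ (their Thm. 5). Later decompositions concern other estimands [Díaz, 2022; Plecko and Bareinboim, 2023; Gao and Zhao, 2024; Saarela and Karvanen, 2026], and we know of no other proof of this theorem.

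ZB's proof passes through seven intermediate results (their Thms. 1-4 and Lems. 2-4). It tracks the *covariance* while the common sources are disconnected one at a time. This produces differences of covariances, whereas the estimands are covariances of differences. Each conversion leaves two residual terms, which are removed by computing and comparing joint counterfactual distributions. A further factorization of a joint distribution handles the end of the sequence.

We expand the *variables* instead, so that every term appears in its final form and no conversion is needed. Specifically, we (1) write both variables as sums of path increments (Lem. 1); (2) show by a sign change that the contributions of different sources are uncorrelated (Lem. 2); and (3) obtain the theorem by the multiplication that gives Eq. 1 (Thm. 1).

The tools have precedents. The estimands, their grouping by source, and the telescoping of causal paths are ZB's. Replacing independent inputs one at a time is familiar from variance inequalities [Efron and Stein, 1981; Steele, 1986]. We borrow the sign change from the proof of a covariance identity of Chatterjee [2008, Lem. 2.3], which uses one copy of the inputs; see also [Bonnefont *et al.*, 2023, Lem. 7.1]. Centering two factors with separate copies appears in [Owen, 2012], and unfolding a graph into a tree of paths appears in [Goldowsky-Dill *et al.*, 2023]. Our contribution is the resulting derivation, which assumes no result from these works.

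## 2 PRELIMINARIES

A *semi-Markovian structural causal model* $M$ [Pearl, 2000, Ch. 7] has mutually independent exogenous variables $U=(U_1,\dots,U_N)$ and finitely many endogenous variables. Each endogenous $W$ is a measurable function $f_W$ of its parents in a directed acyclic graph $G$. We draw the exogenous variables as parentless nodes of $G$. They may have several children, so unobserved confounding is allowed.

Fix distinct real-valued endogenous variables $X,Y$ and a value $x^*$. The submodel $M_{x^*}$ replaces $f_X$ by the constant $x^*$, and $Y_{x^*}$ is its outcome. Solving the two models defines functions $F$ and $H$ with

$$
X=F(U),\qquad Y_{x^*}=H(U).
$$

Let $U^l,U^r$ be copies of $U$ such that the three vectors are independent. We write $U_{<i}$ and $U_{>i}$ for the coordinates before and after $U_i$.

Directed paths are called *causal*, and $\Pi^c$ is the set of causal paths from $X$ to $Y$. The other unblocked paths between $X$ and $Y$ are *spurious* and form the set $\Pi^s$. They have the shape $X\leftarrow\cdots\leftarrow T\to\cdots\to Y$ with $T\ne X$, where $T$ may be exogenous or equal to $Y$. Let $\Pi^l_i$ be the set of causal paths from $U_i$ to $X$, and $\Pi^r_i$ the set of causal paths from $U_i$ to $Y$ that avoid $X$.

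**Definition 1** (Path-Specific Potential Response; ZB, Def. 6)**.** Let $\pi$ be a set of causal paths whose sources have been assigned replacement values. For endogenous $W$, the response $W_\pi$ is $f_W$ evaluated at the following value of each parent $S$:

- the replacement value of $S$, if the one-edge path $S\to W$ is in $\pi$;
- otherwise $S_{\pi'}$, where $\pi'$ consists of the paths of $\pi$ that end in $S\to W$, with this edge deleted. For exogenous $S$, set $S_{\pi'}=S$.

To read this definition, substitute the structural equations into $f_W$ repeatedly until only exogenous arguments remain. The resulting expression is a tree in which $S$ occurs once for each causal path from $S$ to $W$. Then *$W_\pi$ is the value of this expression after the occurrences in $\pi$ are overwritten by their replacement values*. Indeed, descending into the argument $S$ of $f_W$ keeps the paths that end in $S\to W$ and deletes that edge, which is the recursion above.

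## 3 DECOMPOSING THE VARIABLES

In this section, we construct the summands that are missing from a non-linear model. All proofs are in Appendix 1.

Call $U_i$ a *common source* if $\Pi^l_i$ and $\Pi^r_i$ are both non-empty. As in ZB, choose any order $\mathcal L^c$ on $\Pi^c$. Choose also any order on the common sources and, for each of them, any orders on $\Pi^l_i$ and $\Pi^r_i$. These latter choices are denoted by $\mathcal L^s$. Number the exogenous variables so that $U_1,\dots,U_n$ are the common sources in the chosen order. We obtain three lists of paths:

$$
\text{causal: }\Pi^c;\qquad \text{left: }\Pi^l_1,\dots,\Pi^l_n;\qquad \text{right: }\Pi^r_1,\dots,\Pi^r_n.
$$

For a path $g$, let $\pi(g)$ be the set of paths that precede it in its list.

**Definition 2** (Path Increments)**.** The increments of paths in the causal, left, and right lists are, respectively,

$$
\begin{aligned}
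c_g&=Y_{\pi(g)}-Y_{\pi(g)\cup\{g\}} &&\text{(replacing $X$ by $x^*$)},\\
a_g&=X_{\pi(g)}-X_{\pi(g)\cup\{g\}} &&\text{(replacing each $U_k$ by $U^l_k$)},\\
b_h&=Y_{x^*,\pi(h)}-Y_{x^*,\pi(h)\cup\{h\}} &&\text{(in $M_{x^*}$, replacing each $U_k$ by $U^r_k$)}.
\end{aligned}
$$

An increment records the effect of overwriting one more occurrence. We compare it with the effect of replacing one more source entirely. For $1\le i\le N$, let

$$
\begin{aligned}
A_i&=F(U^l_{<i},U_i,U_{>i})-F(U^l_{<i},U^l_i,U_{>i}),\\
B_i&=H(U^r_{<i},U_i,U_{>i})-H(U^r_{<i},U^r_i,U_{>i}).
\end{aligned} \tag{3}
$$

**Lemma 1.** *The increments satisfy*

$$
\sum_{g\in\Pi^c}c_g=Y-Y_{x^*},\qquad \sum_{g\in\Pi^l_i}a_g=A_i,\qquad \sum_{h\in\Pi^r_i}b_h=B_i\qquad(1\le i\le n).
$$

In the model of Eq. 2, the only causal increment is $X-x^*$, and

$$
\begin{aligned}
A_1&=(U_1-U^l_1)U_2, & A_2&=(1+U^l_1)(U_2-U^l_2),\\
B_1&=(U_1-U^r_1)U_2, & B_2&=(3+U^r_1)(U_2-U^r_2).
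\end{aligned} \tag{4}
$$

## 4 SEPARATING THE SOURCES

We now take covariances. So that they are defined, $X$, $Y$ and the increments are understood to have finite variance, which is automatic for finite domains. Lem. 1 then gives finite variance to $Y_{x^*}$. The same holds for $A_i$ and $B_i$, since each term in Eq. 3 is distributed as $X$ or as $Y_{x^*}$.

In Eq. 4, the variables $A_1$ and $B_2$ both contain $U_2$. However, exchanging $U_1$ with $U^l_1$ negates $A_1$ and leaves $B_2$ unchanged, so they are uncorrelated. This holds in every model.

**Lemma 2.** $i\ne j\ \Rightarrow\ \mathrm{Cov}(A_i,B_j)=0.$

It matters that the increments of a source are summed first. Individual increments from different sources can be correlated (Appendix 2).

## 5 DECOMPOSING THE COVARIANCE

It remains to recall how ZB attach increments to paths. A *spurious trek* is a pair $(g,h)\in\Pi^l_i\times\Pi^r_i$ for some $i\le n$. Both paths start at $U_i$, so there is a last node $T$ of $g$ that lies on $h$. The tails of $g$ and $h$ from $T$ share only $T$, and $T\ne X$ because $h$ avoids $X$. The tails therefore form a spurious path, which we denote by $\ell(g,h)$.

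By acyclicity, $g$ and $h$ visit their common nodes in the same order, so the tails from any earlier common node meet again at $T$. Thus $T$ is the unique node that ZB call the most distant recurring node, and $\ell$ is their map from treks to paths.

**Definition 3** (Path-Specific Covariances; ZB, Defs. 8, 11-12)**.** For $g\in\Pi^c$ and $p\in\Pi^s$,

$$
\begin{aligned}
\mathrm{Cov}^c_{g[x^*]}(X,Y)_{\mathcal L^c_\pi}&=\mathrm{Cov}(X,c_g),\\
\mathrm{Cov}^s_{p[x^*]}(X,Y)_{\mathcal L^s_\pi}&=\sum_{(g,h):\,\ell(g,h)=p}\mathrm{Cov}(a_g,b_h).
\end{aligned}
$$

In ZB's notation, our $\pi(g)$ is $\mathcal L^c_\pi(g)$ for a causal path $g$, and our pair $(\pi(g),\pi(h))$ is $\mathcal L^s_\pi(\tau)$ for a trek $\tau=(g,h)$. We can now state their main theorem.

**Theorem 1** (Path-Specific Decomposition; ZB, Thm. 5)**.** *In every semi-Markovian model, for all orders $\mathcal L^c,\mathcal L^s$ and every $x^*$,*

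$$
\mathrm{Cov}(X,Y)=\sum_{g\in\Pi^c}\mathrm{Cov}^c_{g[x^*]}(X,Y)_{\mathcal L^c_\pi}+\sum_{p\in\Pi^s}\mathrm{Cov}^s_{p[x^*]}(X,Y)_{\mathcal L^s_\pi}. \tag{5}
$$

In the model of Eq. 2, direct calculation gives $\mathrm{Cov}(X,Y)=6$. Using Eq. 4, the right side of Eq. 5 is

$$
\underbrace{\mathrm{Cov}(X,X-x^*)}_{X\to Y}+\underbrace{\mathrm{Cov}(A_1,B_1)}_{X\leftarrow Z_1\to Y}+\underbrace{\mathrm{Cov}(A_2,B_2)}_{X\leftarrow Z_2\to Y}=2+1+3.
$$

In a linear model, let $\lambda_g$ be the product of the coefficients along $g$. A trek from $U_i$ has $a_g=\lambda_g(U_i-U^l_i)$ and $b_h=\lambda_h(U_i-U^r_i)$. It contributes $\lambda_g\lambda_h\mathrm{Var}(U_i)$, as in the classical trek rule [Wright, 1934; Sullivant *et al.*, 2010].

## 6 CONCLUSIONS

The non-parametric decomposition of Zhang and Bareinboim (Thm. 1) follows from the same calculation as its linear ancestor. Path increments take the place of linear summands (Lem. 1), and a sign change takes the place of independence between summands from different sources (Lem. 2). No counterfactual distribution has to be computed, and discrete and continuous variables are treated alike.

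# Supplemental Material

## 1 PROOFS

*Proof of Lemma 1.* Each sum runs over a consecutive block of its list, so it telescopes to the response before the block minus the response after it.

Before $\Pi^c$ nothing is overwritten, and after it every occurrence of $X$ is overwritten by $x^*$. This gives $Y-Y_{x^*}$. Before $\Pi^l_i$ the overwritten occurrences are exactly those of $U_1,\dots,U_{i-1}$, and after it they are exactly those of $U_1,\dots,U_i$. This gives $A_i$. The same argument gives $B_i$, since the causal paths from $U_k$ to $Y$ in $M_{x^*}$ are those in $\Pi^r_k$. $\square$

*Proof of Lemma 2.* Let $i<j$. Exchanging $U_i$ with $U^l_i$ preserves the law of $(U,U^l,U^r)$, since all coordinates are independent and these two have the same law. By Eq. 3, the exchange turns $A_i$ into $-A_i$. It fixes $B_j$, which involves only $U^r$ and $U_j,\dots,U_N$. Hence $\mathrm{Cov}(A_i,B_j)=-\mathrm{Cov}(A_i,B_j)$, so this covariance is zero. For $i>j$, exchange $U_j$ with $U^r_j$ instead, which negates $B_j$ and fixes $A_i$. $\square$

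*Proof of Theorem 1.* If $i>n$, then $U_i$ is absent from $F$ or from $H$, so $A_i=0$ or $B_i=0$. Therefore

$$
\begin{aligned}
\mathrm{Cov}(X,Y_{x^*})
&=\mathrm{Cov}\big(F(U)-F(U^l),\,H(U)-H(U^r)\big) &&\text{($U,U^l,U^r$ are independent)}\\
&=\mathrm{Cov}\Big(\sum_{i=1}^N A_i,\ \sum_{j=1}^N B_j\Big) &&\text{(Eq. 3 telescopes)}\\
&=\sum_{i=1}^n\mathrm{Cov}(A_i,B_i) &&\text{(Lem. 2)}\\
&=\sum_{i=1}^n\ \sum_{g\in\Pi^l_i}\ \sum_{h\in\Pi^r_i}\mathrm{Cov}(a_g,b_h) &&\text{(Lem. 1)}.
\end{aligned}
$$

The last line has one term for each spurious trek. Collecting these terms by the path $\ell(g,h)$ gives the second sum in Eq. 5. By Lem. 1, the first sum in Eq. 5 is $\mathrm{Cov}(X,Y-Y_{x^*})$. The two add up to $\mathrm{Cov}(X,Y)$. $\square$

## 2 EXAMPLE

The following example, which is not needed for the proofs, shows that Lem. 2 fails for individual increments. Let $U_1,U_2$ be independent and uniform on $\{-1,1\}$, and let

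$$
Z_1\leftarrow U_1,\quad Z_2\leftarrow U_1,\quad Z_3\leftarrow U_2,\quad X\leftarrow Z_1Z_2Z_3,\quad Y\leftarrow Z_1+Z_3.
$$

Order $U_1$ before $U_2$, and $g:U_1\to Z_1\to X$ before $g':U_1\to Z_2\to X$. With $h:U_2\to Z_3\to Y$, the increments are

$$
a_g=(1-U_1U^l_1)U_2,\qquad a_{g'}=(U_1U^l_1-1)U_2,\qquad b_h=U_2-U^r_2.
$$

Thus $\mathrm{Cov}(a_g,b_h)=1$ and $\mathrm{Cov}(a_{g'},b_h)=-1$, although neither pair is a trek. The two terms cancel in $\mathrm{Cov}(A_1,B_2)$, as Lem. 2 requires.
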